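# The Stability Constant of a Taylor–Hood Scheme for the Delayed Navier–Stokes Equation: Towers of Exponentials on Meshes Refined at a Corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-implicit scheme of Peralta and Simon for the 2D Navier–Stokes equation with delay $r$ in the convection is stable uniformly in the step sizes, with a constant that depends on $n=T/r$. The best constant is estimated from both sides for Taylor–Hood elements on quasi-uniform meshes of a convex polygon in which one corner triangle is subdivided in a fixed pattern. For data of large size $M$, it lies between the $n$-fold iterated exponentials of $cM^2$ and $CM^2\log M$, whereas the exact solutions are bounded by $CM$. The lower bound is reached as the time step tends to zero, and in this limit the logarithm can be dropped. On the same meshes, the constants in the state error estimates are also at least of tower type. For fixed $r\le T/2$, the stability constant falls to a single exponential once the mesh size is doubly exponentially small in $M$, and the double exponential in this threshold cannot be avoided.

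**Mathematics Subject Classification.** 65M12, 65M60, 76D05, 49M25.

**Keywords.** Delayed Navier–Stokes equation, Taylor–Hood elements, Nonlinear instability, Stability constants, Lower bounds.

## 1. Introduction

The numerical analysis of flow control problems rests on a bound for the discrete state in terms of the control, see for instance [4,15]. For the Navier–Stokes equation, such a bound follows from the energy identity if the convection is skew-symmetrized [13,15] or if the discrete velocities are exactly solenoidal [9]. With weakly solenoidal velocities, the convective and divergence forms do not conserve energy, and computations with them can become unstable [5,10].

A delay in the convecting velocity regularizes the equation, since the problem is then linear on each interval of length equal to the delay [1,14]. Peralta and Simon [11] used this to prove, for data of any size, the stability of a scheme in divergence form. The present paper asks how much stability the delay actually provides.

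Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, let $\nu,T>0$, and let $r=T/n$ for a positive integer $n$. The state equation of [11], with the external force absorbed in the control $q$, is

$$
\begin{cases}
\partial_tu-\nu\Delta u+\operatorname{div}(u^r\otimes u)+\nabla p=q,\quad \operatorname{div}u=0 &\text{in }(0,T)\times\Omega,\\
u=0\ \text{ on }(0,T)\times\Gamma,\qquad u(0)=u_0,\qquad u=z &\text{in }(-r,0)\times\Omega,
\end{cases}\tag{1.1}
$$

where $u^r(t)=u(t-r)$. The energy norm of $u$ is bounded linearly in $u_0$ and $q$, independently of $z$ and $r$ [11, Theorem 2.2]. The energy norm of the discrete solution is bounded by a function of the data that does not depend on the time step $\tau$ or the mesh size $h$ [11, Theorem 4.5]. As noted in [11, Remark 4.6], the function produced by the proof tends to infinity as $r\to0$. To our knowledge, no lower bound was available to decide whether this loss belongs to the proof or to the scheme.

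Our first goal is to show that it belongs to the scheme and to find its size. Write $\exp_n$ for the $n$-fold iterate of the exponential, and $\mathfrak S(M,n)$ for the best bound in [11, Theorem 4.5] over data of size at most $M$, discretized by the $L^2$-projection. We use Taylor–Hood elements on quasi-uniform meshes obtained from standard ones by adding four boundary vertices near one corner. Corollary 4.5 states that, for large $M$ and every $n\ge1$,

$$
\exp_n(cM^2)\le\mathfrak S(M,n)\le\exp_n(CM^2\log M). \tag{1.2}
$$

Each delay interval thus costs exactly one exponential. The constants in the state error estimates [11, Theorems 4.7 and 4.9] are affected as well. For any $\eta\in(0,1)$ and large $n$, they are at least of the order of a tower of height $(1-\eta)n$, already for a fluid starting from rest under a suitable time-independent control (Theorem 4.6).

Our second goal is to find how fine these meshes must be for the tower to disappear. If $h\le\sqrt r/\exp_2(CM^2\log M)$, then the solutions are bounded by a single exponential, independently of $n$ (Theorem 5.3). In the other direction, for $n\ge2$, large $M$ and every $h\le\sqrt r/M$, the best bound is at least $h\exp_2(cM^2)$ as $\tau\to0$ (Theorem 5.1).

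Instability through a self-amplifying grid-scale mode goes back to Phillips [12] and Fornberg [6], who used periodic patterns for finite differences. Reducing growth to a scalar inequality for one linear functional is the idea of Kaplan [8]. In our setting, the mode has to satisfy the no-slip condition and the discrete divergence constraint, and it has to dominate its interactions with all other modes uniformly in $h$. We achieve this by making the trilinear form close to a form of rank one on the whole discrete space. The upper bound in (1.2) is a quantitative version of the induction in [11].

The lower bounds have the following restrictions. The meshes satisfy the hypotheses of [11], but each contains one thin triangle of fixed aspect ratio. The data depend on the mesh, so convergence for fixed data is not contradicted. The towers are reached for sufficiently small $\tau$, while for $\tau$ comparable to $h^2$ we prove doubly exponential growth in $n$ (Remark 4.2).

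Section 2 introduces the meshes and the scheme. The corner mode is constructed in Sect. 3. The towers are established in Sect. 4, and very fine meshes are treated in Sect. 5. A lemma on a scalar recursion is proved in the Appendix.

## 2. The Discrete State Equation

### 2.1. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $X=L^2(\Omega)^2$ and $W=H_0^1(\Omega)^2$, the latter with norm $\|\nabla\cdot\|$. Let $H\subset X$ and $V\subset W$ be the usual solenoidal subspaces and $D(A)=V\cap H^2(\Omega)^2$. Put $I=(0,T)$, $I_r=(-r,0)$, $Q=L^2(I,X)$ and, for an interval $J$,

$$
\|v\|_{E(J)}:=\|v\|_{L^\infty(J,X)}+\|v\|_{L^2(J,W)}.
$$

The trilinear form $b(v,\varphi,y):=((v\cdot\nabla)\varphi,y)$ on $W$ satisfies

$$
b(v,\varphi,y)=-((v\cdot\nabla)y+(\operatorname{div}v)y,\varphi),\qquad b(v,y,y)=-\tfrac12(\operatorname{div}v,|y|^2). \tag{2.1}
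$$

We often use the Ladyzhenskaya inequality $\|v\|_{L^4}^2\le C\|v\|\|\nabla v\|$ for $v\in H^1(\mathbb R^2)^2$. Positive constants $c$ and $C$ may depend on $\Omega$, $\nu$, $T$ and the fixed parameters $\gamma$, $h_0$, $\varepsilon$, $c_0$ below. They never depend on $n$, $M$, $h$ or $\tau$.

### 2.2. Triangulations and Finite Element Spaces

Place a corner of $\Omega$ at the origin. Let $e_1,e_2$ be the unit vectors along its sides and $\theta\in(0,\pi)$ its angle. We start from conforming triangulations $\mathcal T_h$, with $h=2^{-j}h_0$ for $j\ge0$, subject to the following assumptions.

**(A1)** Each triangle has diameter at most $h$ and contains a disk of radius $\gamma h$, where $\gamma>0$ is fixed.

**(A2)** The origin belongs to exactly one triangle.

Such families exist on every convex polygon: triangulate by diagonals that avoid the origin and refine uniformly. On a square, this gives the usual meshes with parallel diagonals.

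Let $0,x_5,x_6$ be the vertices of the corner triangle, with $x_5$ in the direction $e_1$ and $x_6$ in the direction $e_2$. Note that $|x_5|,|x_6|\ge2\gamma h$. Given $0<\varepsilon\le\gamma/3$, set

$$
\ell:=\varepsilon h,\qquad x_i:=i\ell e_1\quad(i=0,1,2,3),\qquad x_4:=\ell e_2 .
$$

We obtain $\mathcal K_h$ from $\mathcal T_h$ by replacing the corner triangle with the five triangles

$$
K_i=[x_{i-1},x_i,x_4]\quad(i=1,2,3),\qquad K_4=[x_3,x_5,x_4],\qquad K_5=[x_5,x_6,x_4].
$$

The new vertices lie on $\Gamma$, so $\mathcal K_h$ is conforming. The number $\varepsilon$ will be fixed in Proposition 3.2, depending only on $\gamma$ and $\theta$. The family $\{\mathcal K_h\}$ is then quasi-uniform.

Let $W_h\subset W$ consist of the continuous piecewise quadratic fields on $\mathcal K_h$, let $M_h$ consist of the continuous piecewise linear functions, and put

$$
V_h:=\{v\in W_h:(\operatorname{div}v,p)=0\ \ \forall p\in M_h\}.
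$$

This pair satisfies the uniform inf-sup condition on shape-regular triangulations with at least three triangles [2, Sect. 8.8]. Let $P_h:X\to V_h$ be the orthogonal projection. We recall the standard estimates

$$
\|\nabla v\|\le Ch^{-1}\|v\|,\qquad \|v\|_{L^\infty}\le Ch^{-1/2}\|v\|_{L^4}\qquad(v\in W_h), \tag{2.2}
$$

$$
\|\nabla P_hv\|\le C\|\nabla v\|\quad(v\in V),\qquad \inf_{p\in M_h}\|f-p\|\le Ch\|\nabla f\|\quad(f\in H^1(\Omega)), \tag{2.3}
$$

see [2,7] and [11, Sect. 4.1]. The discrete Stokes operator $A_h:V_h\to V_h$ is defined by $(A_hv,\varphi)=(\nabla v,\nabla\varphi)$ for $\varphi\in V_h$.

### 2.3. The Scheme and Its Stability Constant

As in [11], the pairs $\sigma=(\tau,h)$ are restricted as follows.

**(A3)** $\tau=r/N$ for a positive integer $N$, and $\tau\le c_0h^2$, where $c_0>0$ is fixed.

Let $I_k=((k-1)\tau,k\tau]$. For $1-N\le k\le0$, let $u^k$ be the mean of $P_hz$ over $I_k$, and for $k\ge1$ let $q^k$ be the mean of $P_hq$ over $I_k$. For $k=1,\dots,nN$, define $u^k\in V_h$ by

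$$
(u^k-\widehat u^{k-1},\varphi)+\nu\tau(\nabla u^k,\nabla\varphi)=\tau b(u^{k-N},\varphi,u^{k-1})+\tau(q^k,\varphi)\qquad\forall\varphi\in V_h, \tag{2.4}
$$

where $\widehat u^0=P_hu_0$ and $\widehat u^k=u^k$ for $k\ge1$. Set $u_\sigma=u^k$ on $I_k$. This is the scheme [11, (4.3)], with $P_h$ as the approximation operator for the data.

We consider $u_0\in D(A)$, $z\in L^2(I_r,D(A))\cap H^1(I_r,H)$ with $z(0)=u_0$, and $q\in Q$. The *size* of such data is $\|u_0\|+\|z\|_{E(I_r)}+\|q\|_Q$. Define

$$
\mathfrak S_\sigma(M,n):=\sup\{\|u_\sigma\|_{E(I)}:\text{the data have size at most }M\},\qquad \mathfrak S(M,n):=\sup_\sigma\mathfrak S_\sigma(M,n).
$$

Limits as $\tau\to0$ are always taken with $h$ and $n$ fixed.

## 3. Analysis of the Corner Mode

### 3.1. Structure of the Trilinear Form

In this subsection, constants depend only on $\gamma$ and $\theta$, and not on $\varepsilon$. Let $\omega=K_1\cup K_2\cup K_3$. We have $|K_4|\ge\frac12\gamma h\ell\sin\theta$ and $|K_5|\ge\gamma^2h^2\sin\theta$. Hence every triangle outside $\omega$ has area at least $ch\ell=c\ell^2/\varepsilon$, and every triangle of $\mathcal K_h$ has inradius at least $c\ell$. Mapping to a reference triangle gives, for some $\Lambda=\Lambda(\gamma,\theta)>0$,

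$$
\|v\|_{L^\infty(\Omega\setminus\omega)}\le C\sqrt\varepsilon\,\ell^{-1}\|v\|,\qquad\|\nabla v\|^2\le\Lambda\ell^{-2}\|v\|^2\qquad(v\in W_h). \tag{3.1}
$$

Let $\lambda_i\in M_h$ be the hat function at $x_i$, and let $\phi_i=\lambda_i\lambda_4$ for $i=1,2,3$. By the boundary condition, each $v\in W_h$ has the form

$$
v=\mathbf c_1\phi_1+\mathbf c_2\phi_2+\mathbf c_3\phi_3\quad\text{in }\omega,\qquad\mathbf c_i\in\mathbb R^2. \tag{3.2}
$$

Consider the field

$$
w:=\ell^{-1}[(e_2-e_1)\phi_1-2e_1\phi_2]\in W_h .
$$

It is supported in $\omega$, and $\|w\|$ depends only on $\theta$.

**Lemma 3.1.** *The field $w$ has the following properties.*

(a) *If $v\in V_h$ is written as in (3.2), then $\inf_{t\in\mathbb R}\|v-tw\|_{L^2(\omega)}\le C\ell|\mathbf c_3|$.*

(b) *$(\operatorname{div}w,p)=\frac{\sin\theta}{12}(p(x_3)-p(x_4))$ for every $p\in M_h$.*

(c) *$b(w,w,w)=\dfrac{(17-13\cos\theta)\sin\theta}{1260\,\ell^2}>0$.*

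*Proof.* For $\mathbf c=\xi_1e_1+\xi_2e_2$, put $\pi_i(\mathbf c)=\xi_1+i\xi_2$. On $K_i$, for $i=1,2,3$, one has

$$
\ell\,\mathbf c\cdot\nabla\lambda_{i-1}=-\pi_i(\mathbf c),\qquad\ell\,\mathbf c\cdot\nabla\lambda_i=\pi_{i-1}(\mathbf c),\qquad\ell\,\mathbf c\cdot\nabla\lambda_4=\xi_2. \tag{3.3}
$$

These three triangles have area $\frac12\ell^2\sin\theta$. A barycentric monomial with multi-index $\beta$ has integral $2|K|\beta!/(|\beta|+2)!$ over a triangle $K$.

The functions $\lambda_0,\lambda_1,\lambda_2$ are supported in $\omega$. By (3.3), the conditions $(v,\nabla\lambda_j)=0$ for $j=0,1,2$ read

$$
\pi_1(\mathbf c_1)=0,\qquad\pi_0(\mathbf c_1)=\pi_2(\mathbf c_1+\mathbf c_2),\qquad\pi_1(\mathbf c_1+\mathbf c_2)=\pi_3(\mathbf c_2+\mathbf c_3). \tag{3.4}
$$

Suppose that $\mathbf c_3=0$. The first equation gives $\mathbf c_1=t(e_2-e_1)$, the third shows that $\mathbf c_2$ is parallel to $e_1$, and the second gives $\mathbf c_2=-2te_1$. Since (3.4) is a fixed linear system, for general $\mathbf c_3$ the pair $(\mathbf c_1,\mathbf c_2)$ lies within $C|\mathbf c_3|$ of this line. This proves (a).

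The same computation shows that $(\operatorname{div}w,\lambda_j)=0$ for $j=0,1,2$. With $d=2-2\cos\theta$, we obtain from (3.3) the following values.

| | $K_1$ | $K_2$ | $K_3$ |
|---|---|---|---|
| $\ell^2\operatorname{div}w$ | $\lambda_1-\lambda_4$ | $\lambda_1-3\lambda_4$ | $2\lambda_4$ |
| $\ell^2\lvert w\rvert^2$ | $d\lambda_1^2\lambda_4^2$ | $(d\lambda_1^2+2d\lambda_1\lambda_2+4\lambda_2^2)\lambda_4^2$ | $4\lambda_2^2\lambda_4^2$ |

Thus $(\operatorname{div}w,\lambda_3)=\sin\theta/12$, and (b) follows because $\operatorname{div}w$ has mean zero.

In units of $\sin\theta/(7!\,\ell^2)$, the contributions of $K_1$, $K_2$ and $K_3$ to $(\operatorname{div}w,|w|^2)$ are $0$, $(20d+16)-3(24d+48)$ and $96$. Their sum is $-52d-32$, and (c) follows from (2.1). □

Let $\kappa:=\ell^2b(w,w,w)/\|w\|^3$, a positive number depending only on $\theta$.

**Proposition 3.2.** *If $\varepsilon$ is small enough, depending only on $\gamma$ and $\theta$, then for every $h$ there is $a\in V_h$ with $\|a\|=1$ such that, with $\rho(v):=(v,a)$,*

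$$
|b(v,\varphi,y)-\kappa\ell^{-2}\rho(v)\rho(\varphi)\rho(y)|\le\tfrac1{36}\kappa\ell^{-2}\|v\|\|\varphi\|\|y\|\qquad\forall v,\varphi,y\in V_h. \tag{3.5}
$$

*Moreover, there is a solenoidal $\psi\in C_0^\infty(\Omega)^2$ with*

$$
\|\psi\|+\ell\|\nabla\psi\|\le C,\qquad\|P_h\psi-a\|\le\tfrac13. \tag{3.6}
$$

*Proof.* The field $(x_3-x_4)\phi_3$ is supported in $K_3\cup K_4$, where its divergence is $\lambda_4-\lambda_3$. The inner product of this divergence with $p\in M_h$ is $\frac1{12}(|K_3|+|K_4|)(p(x_4)-p(x_3))$. By Lemma 3.1(b),

$$
\widetilde w:=w+\frac{\sin\theta}{|K_3|+|K_4|}(x_3-x_4)\phi_3\in V_h,\qquad\|\widetilde w-w\|\le4\ell|K_4|^{-1/2}\le C\sqrt\varepsilon .
$$

Put $a=\widetilde w/\|\widetilde w\|$ and $a_0=w/\|w\|$, so that $\|a-a_0\|\le C\sqrt\varepsilon$.

Let $v\in V_h$. In (3.2), $\mathbf c_3/4$ is the value of $v$ at the midpoint of $[x_3,x_4]$, which belongs to $K_4$. Hence $\ell|\mathbf c_3|\le C\sqrt\varepsilon\|v\|$ by (3.1). The best approximation in Lemma 3.1(a) is $(v,a_0)a_0$, and $|(v,a_0)-\rho(v)|\le C\sqrt\varepsilon\|v\|$. Therefore

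$$
\|v-\rho(v)a_0\|_{L^2(\omega)}\le C\sqrt\varepsilon\|v\|. \tag{3.7}
$$

Split the integral defining $b(v,\varphi,y)$. By (3.1), the part over $\Omega\setminus\omega$ is at most $C\sqrt\varepsilon\ell^{-2}\|v\|\|\varphi\|\|y\|$ in modulus. By scaling, the part over $\omega$ is a trilinear form on piecewise quadratic fields that is bounded by $C\ell^{-2}$ times the product of their $L^2(\omega)$-norms. Using (3.7) in each argument and $b(a_0,a_0,a_0)=\kappa\ell^{-2}$, we obtain (3.5) with $C\sqrt\varepsilon$ in place of $\kappa/36$.

The field $\widehat a(x)=\ell a_0(\ell x)$ does not depend on $\ell$. Its curl is not identically zero in $\ell^{-1}K_1$, because $\nabla\lambda_1$ and $\nabla\lambda_4$ are linearly independent in $K_1$. Hence there is a smooth solenoidal $\widehat\psi$, compactly supported in the interior of $\ell^{-1}K_1$, with $\int\widehat\psi\cdot\widehat a\,\mathrm dx=1$. Let $\psi(x)=\ell^{-1}\widehat\psi(x/\ell)$. The first estimate in (3.6) follows by scaling. For $v\in V_h$, (3.7) gives

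$$
|(P_h\psi-a,v)|=|(\psi,v-\rho(v)a_0)|\le C\sqrt\varepsilon\|v\|.
$$

It remains to choose $\varepsilon$ small. □

### 3.2. An Invariant Cone

From now on $\varepsilon$ is fixed as in Proposition 3.2, and constants may depend on it. All subsequent statements refer to the meshes $\mathcal K_h$ and assume (A1)–(A3). Set

$$
s:=\tau/\ell^2,\qquad\mu:=\nu\Lambda,\qquad\rho_*:=18\mu/\kappa,\qquad\mathcal C:=\{v\in V_h:\|v\|\le2\rho(v)\}.
$$

The cone $\mathcal C$ is closed under addition. For $v\in V_h$ and $m\ge0$,

$$
\|v-ma\|\le m/3\quad\Longrightarrow\quad v\in\mathcal C\ \text{ and }\ \tfrac23m\le\rho(v)\le\tfrac43m. \tag{3.8}
$$

In particular, $P_h\psi\in\mathcal C$ and $\rho(P_h\psi)\ge2/3$.

**Lemma 3.3.** *Let $9\mu s\le1$, $v,y\in\mathcal C$ and $\alpha\ge0$, and let $y_+\in V_h$ solve*

$$
(y_+-y,\varphi)+\nu\tau(\nabla y_+,\nabla\varphi)=\tau b(v,\varphi,y)+\tau\alpha(a,\varphi)\qquad\forall\varphi\in V_h.
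$$

*Suppose that $\rho(v)\ge\rho_*$ or that $18\mu\rho(y)\le\alpha\ell^2$. Then $y_+\in\mathcal C$ and*

$$
\tfrac23m\le\rho(y_+)-\rho(y)\le\tfrac43m,\qquad m:=\kappa s\rho(v)\rho(y)+\tau\alpha. \tag{3.9}
$$

*Proof.* By (3.5), the right hand side of the equation is $(ma+e,\varphi)$ for some $e\in V_h$ with $\|e\|\le\kappa s\|v\|\|y\|/36\le m/9$. The operator $G=(\mathrm{Id}+\nu\tau A_h)^{-1}$ satisfies $\|G\|\le1$ and, by (3.1), $\|G-\mathrm{Id}\|\le\mu s$. Therefore

$$
\|y_+-y-ma\|=\|(G-\mathrm{Id})(y+ma)+Ge\|\le2\mu s\rho(y)+\tfrac29m.
$$

Either hypothesis gives $2\mu s\rho(y)\le m/9$. Now apply (3.8) to $y_+-y$, and add $y\in\mathcal C$. □

*Remark 3.4.* Our lower bounds use only (3.5), (3.6) and the fact that the linear part of the scheme is symmetric and nonnegative with norm at most $\mu\ell^{-2}$. They therefore persist, with other constants, under grad-div stabilization with any fixed parameter. They also hold for the convective form $-b(v,y,\varphi)$, after replacing $a$ and $\psi$ by $-a$ and $-\psi$. In the skew-symmetric form, the rank-one terms cancel.

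## 4. Analysis of the Stability Constant

We write $\rho_k:=\rho(u^k)$ and note that $\|u^k\|\ge\rho_k$. Whenever Lemma 3.3 is used, $\tau$ is taken so small that $9\mu s\le1$.

### 4.1. The Lower Bound

**Theorem 4.1.** *There are $c,M_0>0$ such that, if $n\ge1$, $h\le\sqrt r$ and $M\ge M_0\sqrt r/h$, then*

$$
\liminf_{\tau\to0}\mathfrak S_\sigma(M,n)\ge\exp_n(cM\sqrt r/h).
$$

*Proof.* Take $q=0$ and $u_0=z(t)=\alpha\psi$. By (3.6), the size of these data is at most $C_1\alpha\sqrt r/h$. We choose $\alpha=Mh/(C_1\sqrt r)\ge M_0/C_1$.

All of $\widehat u^0,u^0,\dots,u^{1-N}$ equal $\alpha P_h\psi\in\mathcal C$, and $\rho_0\ge2\alpha/3\ge\max\{\rho_*,1\}$ if $M_0$ is large. By induction and Lemma 3.3, $u^k\in\mathcal C$ for all $k$ and

$$
\rho_k\ge\rho_{k-1}\left(1+\tfrac23\kappa s\rho_{k-N}\right),\qquad k=1,\dots,nN. \tag{4.1}
$$

Hence $y_k=\rho_k/\rho_0$ satisfies the hypotheses of Lemma 7.1 with

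$$
\beta=\tfrac23\kappa\rho_0r/\ell^2\ge cM\sqrt r/h\ge cM_0.
$$

For large $M_0$ we have $\beta\ge2$, and so $\liminf_{\tau\to0}\|u_\sigma(T)\|\ge\exp_n(\beta/2)$. □

*Remark 4.2.* Uniformity in $r$ also fails when $\tau$ is comparable to $h^2$. Take $\alpha=9/(2\kappa s)$ in the above data. Then $\rho_0\ge3/(\kappa s)\ge\rho_*$, so (4.1) holds. The numbers $\xi_j=\frac23\kappa s\rho_{jN}$ satisfy $\xi_0\ge2$ and $\xi_j\ge\xi_{j-1}^2$, whence $\|u_\sigma(T)\|\ge\rho_*2^{2^n-1}$. For large $n$, take $\tau=r$ and $C\sqrt r\le h\le2C\sqrt r$, with $C$ so large that (A3) and $9\mu s\le1$ hold. The size of the data is then bounded independently of $n$.

### 4.2. The Upper Bound

The next lemma uses the frequency splitting of Brezis and Gallouet [3].

**Lemma 4.3.** *For each $\delta>0$ there is $C_\delta>0$ such that*

$$
\||v||y|\|^2\le\delta\|\nabla y\|^2+C_\delta\log(e+\|v\|)\|\nabla v\|^2\|y\|^2\qquad\forall v,y\in W.
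$$

*Proof.* Extend $v\ne0$ by zero, and put $D=\|\nabla v\|$ and $L=e+\|v\|$. Write $v=v_1+v_2$, where $v_1$ contains the frequencies $|\xi|\le D$. Then $\|v_2\|\le1$ and $\|\nabla v_2\|\le D$, so $\|v_2\|_{L^4}^2\le CD$. The Cauchy–Schwarz inequality on $\{|\xi|\le D/L\}$ and on $\{D/L<|\xi|\le D\}$ yields

$$
\|v_1\|_{L^\infty}\le CDL^{-1}\|v\|+CD\sqrt{\log L}\le CD\sqrt{\log L}.
$$

Thus $\||v||y|\|^2\le CD^2(\log L)\|y\|^2+CD\|y\|\|\nabla y\|$, and the Young inequality concludes the proof. □

For a solution of (2.4), let $b_k:=b(u^{k-N},u^k,u^{k-1})$ and

$$
\mathcal E_k:=\max_{1-N\le i\le k}\|u^i\|^2+\sum_{i=1-N}^k\tau\|\nabla u^i\|^2.
$$

For data of size at most $M$, we have $\sum_k\tau\|q^k\|^2\le M^2$ and, by (2.3), $\mathcal E_0\le CM^2$. Testing (2.4) with $2u^k$ and using the Poincaré inequality gives

$$
\|u^k\|^2-\|\widehat u^{k-1}\|^2+\|u^k-\widehat u^{k-1}\|^2+\tfrac32\nu\tau\|\nabla u^k\|^2\le2\tau b_k+C\tau\|q^k\|^2. \tag{4.2}
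$$

**Theorem 4.4.** *There is $C>0$ such that, for all $M\ge2$, $n\ge1$ and $h$,*

$$
\mathfrak S(M,n)\le\exp_n(CM^2\log M),\qquad\limsup_{\tau\to0}\mathfrak S_\sigma(M,n)\le\exp_n(CM^2).
$$

*Proof.* Put $L_k=\log(e+\|u^{k-N}\|)$. By Lemma 4.3,

$$
2b_k\le\tfrac\nu2\|\nabla u^k\|^2+\tfrac\nu2\|\nabla u^{k-1}\|^2+CL_k\|\nabla u^{k-N}\|^2\|u^{k-1}\|^2.
$$

Define $D_0=M^2+\frac{\nu\tau}2\|\nabla u^0\|^2\le CM^2$ and, for $k\ge1$,

$$
D_k=\|u^k\|^2+\frac{\nu\tau}2\|\nabla u^k\|^2+\frac\nu2\sum_{i=1}^k\tau\|\nabla u^i\|^2.
$$

Since $\|u^0\|,\|\widehat u^0\|\le M$, (4.2) implies for every $k\ge1$ that

$$
D_k\le(1+C\tau L_k\|\nabla u^{k-N}\|^2)D_{k-1}+C\tau\|q^k\|^2. \tag{4.3}
$$

Let $Y_j=M^2+\mathcal E_{jN}\ge4$ and $\Phi(Y)=Y\log Y$. For $k\le(j+1)N$ we have $L_k\le2\log Y_j$, and iterating (4.3) yields $D_k\le CM^2\exp(C\Phi(Y_j))$. Consequently,

$$
Y_{j+1}\le\exp(C_1\Phi(Y_j)),\qquad j=0,\dots,n-1. \tag{4.4}
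$$

Choose $C_2\ge1$ with $C_2\ge2C_1+\log C_2$, and set $Z_j=C_2\Phi(Y_j)$. Then $Z_{j+1}\le C_2Y_{j+1}^2\le e^{Z_j}$. Hence $\|u_\sigma\|_{E(I)}\le\sqrt{2Y_n}\le Z_n\le\exp_n(Z_0)$, which proves the first estimate.

Now fix $h$, $M$ and $n$. By the first estimate and (2.2), there is $B$, independent of $\tau$, $k$ and the data, such that $\|u^k\|\le B$ and $|b(u^{k-N},\varphi,u^{k-1})|\le B\|\varphi\|$ for $\varphi\in V_h$. Thus $2\tau b_1\le2\tau B^2$. For $k\ge2$, (2.1) and the Ladyzhenskaya inequality give

$$
\begin{aligned}
2\tau b_k&=2\tau b(u^{k-N},u^k-u^{k-1},u^{k-1})-\tau(\operatorname{div}u^{k-N},|u^{k-1}|^2)\\
&\le\|u^k-u^{k-1}\|^2+\tau^2B^2+\tfrac{\nu\tau}2\|\nabla u^{k-1}\|^2+C\tau\|\nabla u^{k-N}\|^2\|u^{k-1}\|^2.
\end{aligned}
$$

So (4.3) holds with $L_k=1$, up to additional terms whose sum over $k$ is at most $(2+T)B^2\tau$. For small $\tau$ this sum is at most $1$, and the preceding argument applies with $\Phi(Y)=Y$. □

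**Corollary 4.5.** *There are $c,C,M_1>0$ such that (1.2) holds for all $M\ge M_1$ and $n\ge1$. For the same $M$ and $n$,*

$$
\exp_n(cM^2)\le\sup_h\liminf_{\tau\to0}\mathfrak S_\sigma(M,n)\le\sup_h\limsup_{\tau\to0}\mathfrak S_\sigma(M,n)\le\exp_n(CM^2).
$$

*Proof.* Let $M\ge\max\{2,2M_0,M_0\sqrt T/h_0\}$. Some mesh size $h$ lies between $M_0\sqrt r/M$ and $2M_0\sqrt r/M$. Theorem 4.1 applies to it, and $M\sqrt r/h\ge M^2/(2M_0)$. The upper bounds are those of Theorem 4.4. □

### 4.3. The Constants in the Error Estimates

Theorems 4.7 and 4.9 of [11] bound $\|u-u_\sigma\|_{E(I)}$ by a multiple of $h$ and $\|u-u_\sigma\|_{L^2(I,X)}$ by a multiple of $h^2$. The following example bounds both factors from below as $r\to0$. Its data do not depend on $r$. The initial velocity and history vanish, so it does not matter how they are discretized.

**Theorem 4.6.** *Fix $h$ and $\eta\in(0,1)$, and let $u_0=0$ and $z=0$. There is a time-independent control $q$ such that, for all sufficiently large $n$, the solutions of (1.1) and (2.4) satisfy*

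$$
\liminf_{\tau\to0}\|u-u_\sigma\|_{L^2(I,X)}\ge\exp_{\lfloor(1-\eta)n\rfloor}(1).
$$

*Proof.* Take $q=\alpha a$, where $\alpha\ell^2\ge72\mu\rho_*$ and $\kappa\alpha\eta^2T^2\ge81\ell^2$. Let $n$ be so large that $\frac43\alpha r\le\rho_*$ and $\exp(\frac43\kappa\rho_*r/\ell^2)\le2$.

We claim that Lemma 3.3 applies at every step. Suppose that it applies before step $k$. Then $u^i\in\mathcal C$ for $i<k$, and $\rho_i$ is nondecreasing in this range. If $\rho_{k-N}\ge\rho_*$, the first hypothesis of the lemma holds. Otherwise, (3.9) gives $\rho_i\le(1+\frac43\kappa s\rho_*)\rho_{i-1}+\frac43\tau\alpha$ for $k-N<i<k$, this being trivial for $i\le0$. It follows that

$$
\rho_{k-1}\le\left(\rho_*+\tfrac43\alpha r\right)\exp\left(\tfrac43\kappa\rho_*r/\ell^2\right)\le4\rho_*,
$$

so the second hypothesis holds. This proves the claim.

By (3.9), we now have (4.1) as well as $\rho_k\ge\frac23\alpha k\tau$. Let $m=\lceil\eta n/3\rceil$. For $k\ge mN$, we have $\rho_k\ge\bar\rho:=\frac29\alpha\eta T$. Apply Lemma 7.1 on $n-m-2$ intervals to $y_k=\rho_{(m+1)N+k}/\bar\rho$, with $\beta=\frac23\kappa\bar\rho r/\ell^2$. The choice of $\alpha$ gives $4/\beta\le\eta n/3\le m$. Hence, for large $n$,

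$$
\liminf_{\tau\to0}\|u_\sigma\|_{L^2(I,X)}\ge\sqrt r\,\liminf_{\tau\to0}\rho_{(n-1)N}\ge\bar\rho\sqrt{T/n}\,\exp_{n-2m-2}(1).
$$

The energy estimate for (1.1) gives $\|u\|_{L^2(I,X)}\le C\alpha$ for all $n$. Since $n-2m-2\ge(1-2\eta/3)n-4$, the assertion follows for large $n$. □

## 5. Stability on Very Fine Meshes

### 5.1. Persistence of the Double Exponential

When $h$ is much smaller than $\sqrt r/M$, the stationary history of Theorem 4.1 is no longer available. A short pulse still amplifies the corner mode exponentially. One delay later, the amplified mode returns as the convecting field and acts on a small perturbation supplied by the control.

**Theorem 5.1.** *There are $c,M_2>0$ such that, if $M\ge M_2$, $n\ge2$ and $h\le\sqrt r/M$, then*

$$
\liminf_{\tau\to0}\mathfrak S_\sigma(M,n)\ge\max\{\exp(cM^2),\,h\exp_2(cM^2)\}.
$$

*Proof.* Let $L=\lfloor c_1M^2\rfloor$ with $c_1\le1$, so that $L\ell^2\le r$. Take a Lipschitz function $\chi:[-r,0]\to[0,1]$ that equals $1$ on $[-r,-r+L\ell^2]\cup[-\ell^2,0]$ and vanishes at distance at least $\ell^2$ from this set. Put $u_0=2\rho_*\psi$ and $z=\chi u_0$. By (3.6), $\|u_0\|+\|z\|_{E(I_r)}\le C\sqrt{L+3}$. We fix $c_1$ small and $M_2$ large so that this is at most $M-1$ and $L\ge2$.

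Let $m=\lfloor1/s\rfloor$. For small $\tau$ we have $\frac12\le ms\le1$, $Lm\le N$ and $u^0=\widehat u^0=P_hu_0$. Consider first the solution with $q=0$. For $1\le k\le Lm$, the convecting field is $u^{k-N}=P_hu_0\in\mathcal C$, and $\rho(P_hu_0)\ge\rho_*$. Since $\frac23\kappa\rho_*=12\mu$, Lemma 3.3 gives $u^k\in\mathcal C$ and $\rho_k\ge\rho_*(1+12\mu s)^k$ for these $k$. By the Bernoulli inequality,

$$
\rho_k\ge\rho_*\Theta\quad\text{for }(L-1)m\le k\le Lm,\qquad\Theta:=(1+6\mu)^{L-1}. \tag{5.1}
$$

This proves the first lower bound.

Let $\widetilde u^k$ be the solution with the same $u_0$ and $z$, and with the control equal to $\ell^{-1}a$ on $(r,r+m\tau)$ and to zero otherwise. This control has norm $\sqrt{ms}\le1$. The two solutions coincide up to step $N$. Therefore $d^k=\widetilde u^{N+k}-u^{N+k}$ satisfies $d^0=0$ and, for $1\le k\le Lm$, the equation of Lemma 3.3 with $v=u^k$, $y=d^{k-1}$ and $y_+=d^k$. Here $\alpha=\ell^{-1}$ for $k\le m$ and $\alpha=0$ afterwards.

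It follows that $d^k\in\mathcal C$, that $\rho(d^k)$ is nondecreasing, and that $\rho(d^m)\ge\frac23m\tau/\ell\ge\ell/3$. Using (5.1) in the last $m$ steps, we obtain

$$
\|d^{Lm}\|\ge\frac\ell3(1+12\mu s\Theta)^m\longrightarrow\frac\ell3\exp(12\mu\Theta)\qquad\text{as }\tau\to0.
$$

At step $N+Lm$, one of the two solutions has norm at least $\|d^{Lm}\|/2$. This gives the second lower bound. □

### 5.2. A Bound Independent of the Delay

We first show that on a fine mesh the solution is small at the grid scale after one delay interval.

**Lemma 5.2.** *There is $C_3>0$ with the following property. If the data have size at most $M$, $R\ge M\ge2$, $k>N$ and $\mathcal E_{k-1}\le R^2$, then*

$$
h\|u^k\|_{L^\infty}+h\|\nabla u^k\|\le\zeta:=(h/\sqrt r)^{1/2}\exp(C_3R^4).
$$

*Proof.* Put $|v|_t=\|A_h^{t/2}v\|$ for $v\in V_h$. Extension by zero maps $(V_h,|\cdot|_0)$ into $L^2(\mathbb R^2)^2$ and $(V_h,|\cdot|_1)$ into $H^1(\mathbb R^2)^2$, uniformly in $h$. Interpolation and the embedding $H^{1/2}(\mathbb R^2)\subset L^4(\mathbb R^2)$ give

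$$
\|v\|_{L^4}\le C|v|_{1/2}. \tag{5.2}
$$

For $2\le i\le k$, test step $i$ of (2.4) with $2A_h^{1/2}u^i$, and write $v=u^{i-N}$ and $y=u^{i-1}$. By (2.1), (5.2) and the Hölder and Poincaré inequalities,

$$
|u^i|_{1/2}^2-|y|_{1/2}^2+2\nu\tau|u^i|_{3/2}^2\le C\tau\left(\|\nabla v\||y|_{1/2}+\|v\|_{L^4}|y|_1+\|q^i\|\right)|u^i|_{3/2}.
$$

We have $|y|_1^2\le|y|_{1/2}|y|_{3/2}$ and $\|v\|_{L^4}^2\le CR\|\nabla v\|$. By the Young inequality, $F_i:=|u^i|_{1/2}^2+\nu\tau|u^i|_{3/2}^2$ satisfies

$$
F_i\le(1+C\tau R^2\|\nabla u^{i-N}\|^2)F_{i-1}+C\tau\|q^i\|^2.
$$

Since $\mathcal E_N\le R^2$, some $i_0\in\{1,\dots,N\}$ has $\|\nabla u^{i_0}\|^2\le R^2/r$. By (A3), $\tau\|A_h\|\le C$, and so

$$
F_{i_0}\le C|u^{i_0}|_{1/2}^2\le C\|u^{i_0}\|\|\nabla u^{i_0}\|\le CR^2/\sqrt r.
$$

Iterating from $i_0$ and using $r\le T$, we get $F_k\le r^{-1/2}\exp(CR^4)$. Finally, (2.2) and (5.2) imply $\|u^k\|_{L^\infty}+\|\nabla u^k\|\le Ch^{-1/2}|u^k|_{1/2}$. □

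**Theorem 5.3.** *There is $C>0$ such that, for all $M\ge2$, $n\ge1$ and $\sigma$ satisfying (A3),*

$$
h\le\frac{\sqrt r}{\exp_2(CM^2\log M)}\quad\Longrightarrow\quad\mathfrak S_\sigma(M,n)\le\exp(CM^2\log M).
$$

*Proof.* Let $R^2=C_4(M^2+\mathcal E_N)$, with $C_4\ge1$ to be fixed below. By (4.4) with $j=0$, $R^2\le C_4\exp(CM^2\log M)$. Thus, if the constant in the statement is large enough, the condition on $h$ gives $\zeta R^2\le1$. It suffices to show that $\mathcal E_k\le R^2$ for all $k$, and this is clear for $k\le N$.

Suppose that $k>N$ and $\mathcal E_{k-1}\le R^2$. Lemma 5.2 applies to each $i$ with $N<i\le k$. With $v=u^{i-N}\in V_h$, write

$$
2\tau b_i=-\tau(\operatorname{div}v,|u^i|^2)-2\tau b(v,u^i,u^i-u^{i-1}).
$$

As $\operatorname{div}v$ is orthogonal to $M_h$, (2.3) bounds the first term by

$$
C\tau h\|\nabla v\|\|u^i\|_{L^\infty}\|\nabla u^i\|\le C\tau\zeta\|\nabla v\|\|\nabla u^i\|.
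$$

By (A3), (2.2) and the Ladyzhenskaya inequality, $\tau\|v\|_{L^\infty}^2\le ChR\|\nabla v\|$. Hence the second term is at most

$$
\|u^i-u^{i-1}\|^2+\tau^2\|v\|_{L^\infty}^2\|\nabla u^i\|^2\le\|u^i-u^{i-1}\|^2+C\tau\zeta R\|\nabla v\|\|\nabla u^i\|.
$$

Inserting these bounds in (4.2), we find

$$
\|u^i\|^2-\|u^{i-1}\|^2+\nu\tau\|\nabla u^i\|^2\le C\tau\zeta^2R^2\|\nabla u^{i-N}\|^2+C\tau\|q^i\|^2.
$$

Summation gives $\mathcal E_k\le C_5(\mathcal E_N+M^2+\zeta^2R^4)\le2C_5(\mathcal E_N+M^2)$, where $C_5\ge1$ does not depend on $R$. The choice $C_4=2C_5$ closes the induction. □

For fixed $r\le T/2$ and large $M$, Theorem 5.1 shows that the stability constant is at least $\exp_2(cM^2)^{1/2}$, as $\tau\to0$, on every mesh with $\exp_2(cM^2)^{-1/2}\le h\le\sqrt r/M$. It also shows that one exponential remains however fine the mesh is. Hence both the threshold and the bound in Theorem 5.3 are optimal up to the constant and the logarithm in the top exponent.

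## 6. Conclusion

Under the hypotheses of [11], the stability constant of the delayed Taylor–Hood scheme can be a tower of exponentials of height exactly $T/r$, and the constants in the state error estimates can be nearly as high. A mesh-independent stability estimate that is uniform in the delay therefore requires a different scheme or further assumptions. Theorem 5.3 provides one such assumption.

Several questions remain open. We do not know whether the towers occur on unmodified uniform meshes or for the mini-element. Between the mesh sizes of Theorems 4.1 and 5.3, our lower bound contains only two exponentials. Finally, the controls in our examples are not optimal ones, so the best constant in the error estimate for optimal controls [11, Theorem 4.21] is not determined here.

## 7. Appendix

The following lemma concerns a discrete form of the equation $y'(t)=\beta y(t-1)y(t)$. Let $g(x)=e^x-1$, let $g_n$ be its $n$-fold iterate, and put $\exp_0(x)=x$.

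**Lemma 7.1.** *Let $\beta>0$ and $n\ge1$. For each sufficiently large $N$, let $\{y_k\}_{k=1-N}^{nN}$ satisfy*

$$
y_k\ge1\quad(k\le0),\qquad y_k\ge y_{k-1}\Big(1+\frac\beta Ny_{k-N}\Big)\quad(k\ge1). \tag{7.1}
$$

*Then $\liminf_{N\to\infty}y_{nN}\ge g_n(\beta)$. Moreover, $g_n(\beta)\ge\exp_n(\beta/2)$ if $\beta\ge2$, and $g_n(\beta)\ge\exp_{n-m}(1)$ for every integer $m$ with $4/\beta\le m\le n$.*

*Proof.* By induction, $y_k$ dominates the sequence defined by equalities in (7.1), so we may assume that equalities hold. The sequence is then nondecreasing. We may also assume that the limit inferior is finite, and pass to a subsequence that realizes it and on which $y_{nN}\le R$. Put

$$
\vartheta=(1+\beta R/N)^{-1},\qquad J_j=\frac\beta N\sum_{k=(j-1)N+1}^{jN}y_k\quad(0\le j\le n),
$$

so that $J_0=\beta$. Let $1\le j\le n$. From $\log(1+x)\ge x/(1+x)$ we get $y_{jN}\ge y_{(j-1)N}\exp(\vartheta J_{j-1})$. On the other hand, by monotonicity,

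$$
y_{jN}-y_{(j-1)N}=\frac\beta N\sum_{k=(j-1)N+1}^{jN}y_{k-1}y_{k-N}\le J_j\,y_{(j-1)N}.
$$

Hence $J_j\ge g(\vartheta J_{j-1})$, and also $y_{nN}\ge g(\vartheta J_{n-1})$. Since $g$ is increasing and continuous and $\vartheta\to1$, the first assertion follows.

For $x\ge1$ we have $g(2x)\ge2e^x$, and induction gives the second assertion.

For $0<x\le2$, the inequality $g(x)\ge x+x^2/2$ gives $1/g(x)\le1/x-1/4$. If $g_m(\beta)<2$, then all earlier iterates are below $2$, and $0<1/g_m(\beta)\le1/\beta-m/4\le0$, a contradiction. Thus $g_m(\beta)\ge2$, and the third assertion follows from the second. □
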